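\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{teor}{Theorem}
\newcommand{\ve}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\rot}{\operatorname{rot}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\step}[1]{\smallskip\noindent{\it #1}}

\begin{document}
\renewcommand{\abstractname}{}
\title{A spectral criterion for vibrational control\\
in nonlinear $H_\infty$ problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which $H_\infty$ levels can be attained in a nonlinear system,
globally in the state, by zero-mean parametric vibrations with or without state
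feedback. The system is smooth, globally Lipschitz and asymptotically linear. It
has constant input matrices, $n\ge3$ states and fewer than $n$ disturbance inputs.
The divergence of the vibrations is independent of the state, and their amplitude
and frequency are unrestricted. We prove a necessary and sufficient condition,
which consists of two trace inequalities and the negativity of the ground state
energies of a one-parameter family of linear Schr\"odinger operators. The drift
enters only through its divergence. Every attainable level is reached by vibrating
the linear terms and one scalar nonlinear term, which is the same for all systems.
\end{abstract}

A periodic change of parameters can alter the behaviour of a system whose state is
never measured. This is the principle of vibrational control, due to Meerkov
\cite{M1,M2}. Its basic theorem is a criterion: a linear system with a
nonderogatory matrix can be stabilized by zero-mean vibrations exactly when the
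trace of the matrix is negative. For nonlinear systems, conditions for local
stabilization were obtained by averaging \cite{BBM,MCB}.

Safonov and Strygin \cite{SS} proposed to use vibrations to lower the optimal
$H_\infty$ level. For a linear system with the vibration
$\ve^{-1}\sin(t/\ve)Kx$ they showed that a level is attained for small $\ve$ if an
averaged Riccati equation has a positive definite stabilizing solution. Averaging
in the presence of disturbances is also studied in \cite{NT,CTM,ZF}, and
\cite{Nob} gives an example in which vibrations improve the robustness of a
network. These results estimate the gain after a vibration has been chosen. They
leave open how small the gain can be made.

Below we answer this question for a class of nonlinear systems. We know of no
earlier necessary and sufficient condition for the nonlinear problem.

The problem is posed for the system
\begin{equation}\label{sys}
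\dot x=f(x)+v(t,x)+B_1u+B_2w,\qquad z=h(x),\qquad x\in\R^n,
\end{equation}
where $u$ is the control, $w$ is the disturbance and $B_1$, $B_2$ are constant
matrices. The case $B_1=0$ is that of purely vibrational control. We write
$$
a(x)=\dv f(x),\qquad A_0=f'(0),\qquad L_0=h'(0).
$$
Throughout the article $f$ and $h$ are smooth (of class $C^\infty$), globally
Lipschitz and zero at the origin. They are also {\it asymptotically linear}, in
the sense that for some matrices $A_\infty$, $L_\infty$
\begin{equation}\label{asym}
\begin{gathered}
f(x)=A_\infty x+o(|x|),\quad h(x)=L_\infty x+o(|x|)\quad\mbox{as }|x|\to\infty,\\
a(r\omega)\to\tr A_\infty\quad\mbox{as }r\to\infty,\mbox{ for almost every unit
vector }\omega.
\end{gathered}
\end{equation}
Examples are pendulum chains with viscous damping and linear systems with
saturations of the type $\tanh$. The letters $c$, $C$ denote positive constants,
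which may change from line to line.

By a {\it vibration} we mean a smooth field $v(t,x)$, periodic in $t$ with zero
mean, such that $v(t,0)=0$, the derivative $\partial_xv$ is bounded, and $\dv_xv$
does not depend on $x$. This includes all smooth linear parametric vibrations
$K(t)x$, in particular those of \cite{SS}. The condition on the divergence also
holds for forces in a mechanical system that depend only on time and position.

We call a level $\gamma>0$ {\it attainable} if there are a vibration and a
feedback $u=u(t,x)$ such that
\begin{equation}\label{att}
c|x(t_1)|^2+\int_{t_0}^{t_1}\left(c|x|^2+|z|^2+|u|^2-\gamma^2|w|^2\right)dt
\le C|x(t_0)|^2
\end{equation}
for all $t_0\le t_1$, all square integrable $w$ and all solutions of (\ref{sys}).
The feedback is assumed continuous and locally Lipschitz in $x$, with
$|u|\le C|x|$. For $w=0$ inequality (\ref{att}) expresses global exponential
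stability. For $x(t_0)=0$ it gives the $H_\infty$ bound
$\|z\|^2+\|u\|^2\le\gamma^2\|w\|^2$ in ${\cal L}_2$.

Even for a fixed vibration, this problem leads to a nonlinear Hamilton--Jacobi
inequality \cite{vdS}. We shall see that optimization over vibrations turns it
into a linear spectral problem. Put
$$
W=\frac1{\gamma^2}B_2B_2^T-B_1B_1^T .
$$
If $W\ge0$, we define
\begin{gather*}
\lambda_i=\tr A_i+\tr\,(L_iWL_i^T)^{1/2},\qquad i=0,\infty,\\
\E_\theta(\psi)=\int_{\R^n}\left[\frac1\theta\nabla\psi^TW\nabla\psi
+\left(\theta|h|^2+a\right)\psi^2\right]dx,\qquad\theta>0.
\end{gather*}
Let $E(\theta)$ be the infimum of $\E_\theta(\psi)$ over real
$\psi\in C_c^\infty(\R^n)$ with $\int\psi^2dx=1$. This is the ground state energy,
that is, the bottom of the spectrum, of the possibly degenerate Schr\"odinger
operator
$$
-\frac1\theta\dv(W\nabla)+\theta|h(x)|^2+\dv f(x).
$$
Our main result (Theorem 4) is the following. Let $n\ge3$ and $\rank B_2<n$. Then
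$\gamma$ is attainable if and only if either $W$ has a negative eigenvalue, or
$W\ge0$ and
\begin{equation}\label{crit}
\lambda_0<0,\qquad\lambda_\infty<0,\qquad E(\theta)<0\ \mbox{ for all }\theta>0.
\end{equation}
Moreover, it is then enough to use vibrations of the form
\begin{equation}\label{spec}
v(t,x)=K(t)x+k(t)\vp(x_1)e_2,\qquad\tr K(t)=0,\qquad\vp(s)=\sin s+\cos s-1,
\end{equation}
where $e_1,\ldots,e_n$ is the standard basis. Thus only the zero-mean signals
$K(t)$ and $k(t)$ depend on the system.

Several ideas in the proofs have earlier sources. Theorem 1 combines Liouville's
formula, which underlies Meerkov's criterion, with the available storage of Willems
\cite{Wil}. Theorem 2 is a nonlinear counterpart of stabilization by rotation
\cite{CDI}. It uses averaging over level sets, familiar from diffusions with
incompressible drift \cite{INRZ}, and decomposition into shears, as in \cite{And}.
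Theorem 3 passes from inequalities for Laplace transforms to a pointwise
inequality by convolution with a broad positive weight. This device is known from
catalytic majorization and stochastic dominance \cite{Tur,MPST}. Here the weight
has to be realized in the state space of the system itself. A Schr\"odinger ground
state also appears, for a different and stochastic problem, in the information
bounds for feedback of \cite{Lei}. We do not rely on the results of these works.

We begin with necessity, which needs no restriction on $n$ or $B_2$.

\begin{teor}
If the level $\gamma$ is attainable and $W\ge0$, then conditions (\ref{crit})
hold.
\end{teor}

{\it Proof.} First we eliminate the control. Since
$B_1B_1^T+W=\gamma^{-2}B_2B_2^T$, the block matrix $(B_1\ \ W^{1/2})$ equals
$\gamma^{-1}B_2N$ for some $N$ with $\|N\|\le1$. Let $x(t)$ be a solution of
\begin{equation}\label{red}
\dot x=f(x)+v(t,x)+Wq(t)
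\end{equation}
with square integrable $q$. Put $u=u(t,x(t))$ and $w=\gamma^{-1}N(-u,W^{1/2}q)$.
Then $B_1u+B_2w=Wq$ and $\gamma^2|w|^2\le|u|^2+q^TWq$. Hence (\ref{att}) gives
$$
c|x(t_1)|^2+\int_{t_0}^{t_1}\left(c|x|^2+|h|^2-q^TWq\right)dt\le C|x(t_0)|^2 .
$$
Let $V(t_0,x(t_0))$ be the supremum of the left side over $t_1\ge t_0$ and $q$.
The function $V$ is lower semicontinuous, has the same period $T$ as $v$, and
satisfies $c|x|^2\le V\le C|x|^2$. Concatenating inputs, we see that along
solutions of (\ref{red})
\begin{equation}\label{dp}
V(t_0,x(t_0))\ge V(t_1,x(t_1))+\int_{t_0}^{t_1}\left(c|x|^2+|h|^2-q^TWq\right)dt.
\end{equation}

Let $\mu(t)=\dv_xv$. This function has zero mean, so
$$
\rho(t,x)=\exp\left(-\theta V(t,x)-\int_0^t\mu\right)
$$
is $T$-periodic. Take a smooth field $q(x)$ with bounded derivative and put
$$
G=a+\dv(Wq)+\theta\left(c|x|^2+|h|^2-q^TWq\right).
$$
We change variables by the flow of $f+v+Wq$ from time $t$ to time $t+\tau$.
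Liouville's formula, (\ref{dp}) and the inequality $e^s\ge1+s$ give
$$
\int\rho(t+\tau,x)\,dx\ge\int\rho(t,x)\left(1+\int_t^{t+\tau}G(x(t'))\,dt'\right)dx,
$$
where $x(t')$ is the trajectory with $x(t)=x$. Integrate over a period in $t$,
cancel the equal terms, divide by $\tau$ and let $\tau\to0$. By dominated
convergence $\int\rho_\theta G\,dx\le0$, where $\rho_\theta(x)$ is the probability
density proportional to $\int_0^T\rho\,dt$. With constants independent of $\theta$
we have
\begin{equation}\label{gauss}
c\,\theta^{n/2}e^{-C\theta|x|^2}\le\rho_\theta(x)\le C\theta^{n/2}e^{-c\theta|x|^2}.
\end{equation}
In particular $\theta\int|x|^2\rho_\theta\,dx$ is bounded away from zero. Therefore
\begin{equation}\label{key}
\int\rho_\theta\left[a+\theta|h|^2+\dv(Wq)-\theta q^TWq\right]dx\le-c_1,
\end{equation}
where $c_1>0$ depends neither on $\theta$ nor on $q$.

Let $\tilde\rho$ be a mollification of $\rho_\theta$. Applying (\ref{key}) to the
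translates of a compactly supported $q$ and averaging, we get
$$
\int\tilde\rho\left[\dv(Wq)-\theta q^TWq\right]dx
\le-c_1-\int\rho_\theta(a+\theta|h|^2)\,dx.
$$
Take $q=-\chi\nabla\tilde\rho/(2\theta\tilde\rho)$, where $0\le\chi\le1$ is a
cutoff function, and put $\psi=\tilde\rho^{1/2}$. The left side becomes
$\theta^{-1}\int(2\chi-\chi^2)\nabla\psi^TW\nabla\psi\,dx$. Letting $\chi$ increase
to $1$, we obtain
$$
\E_\theta(\psi)\le-c_1+\int(\tilde\rho-\rho_\theta)(a+\theta|h|^2)\,dx.
$$
The right side is negative if the radius of mollification is small. The form stays
negative when $\psi$ is cut off far from the origin. Hence $E(\theta)<0$.

Finally, let $R^+$ be the pseudoinverse of $R=(L_iWL_i^T)^{1/2}$, and take
$q=L_i^TR^+L_ix$. Then $\dv(Wq)=\tr R$ and $q^TWq\le|L_ix|^2$. So (\ref{key}) gives
$$
\lambda_i+\int\rho_\theta\left[a-\tr A_i+\theta\left(|h|^2-|L_ix|^2\right)\right]dx
\le-c_1 .
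$$
Substitute $x=x'/\sqrt\theta$. By (\ref{asym}), (\ref{gauss}) and dominated
convergence, the integral tends to zero as $\theta\to\infty$ if $i=0$, and as
$\theta\to0$ if $i=\infty$. Thus $\lambda_0<0$ and $\lambda_\infty<0$.

This proves Theorem 1.

\medskip
Next we introduce the quantity that replaces the averaged Riccati equation of
\cite{SS}. For a smooth function $S(x)$ that tends to $+\infty$ at infinity, put
$$
g_S=\frac14\nabla S^TW\nabla S+|h|^2,\qquad H_S=f\cdot\nabla S+g_S .
$$
The Hamilton--Jacobi inequality without vibrations is $H_S\le0$. We define the
{\it flux} of $S$ by
\begin{equation}\label{flux}
\Phi_S(s)=\int_{S<s}a\,dx+\frac d{ds}\int_{S<s}g_S\,dx .
\end{equation}
In general $\Phi_S$ is a locally finite signed measure, and inequalities for it are
understood in that sense. Near a regular value $s$ it is a smooth function, equal to
the surface integral of $H_S/|\nabla S|$ over $\{S=s\}$. Note that
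$\Phi_{S+\sigma}(s)=\Phi_S(s-\sigma)$ for constant $\sigma$.

We call $S$ {\it regular} if it is positive and has no critical points for
$x\ne0$, and coincides with positive definite quadratic forms near the origin and
outside some ball. The next theorem shows that, with vibrations, the
Hamilton--Jacobi inequality need only hold in the mean on each level set.

\begin{teor}
Let $n\ge3$. If there is a regular function $S$ such that
\begin{equation}\label{neg}
\Phi_S(s)\le-cs^{n/2}\qquad\mbox{for all }s>0,
\end{equation}
then the level $\gamma$ is attainable by a vibration of the form (\ref{spec}).
\end{teor}

{\it Proof.}
{\it Step 1. A stationary correction.} For vector fields $Y$, $Z$ let $\rot(Y,Z)$
be the field with components $\sum_j\partial_j(Y_iZ_j-Z_iY_j)$. Its divergence is
zero, and $\rot(Kx,x)=nKx$ if $\tr K=0$.

Near $i=0$ and $i=\infty$ we have $S=x^TP_ix$ and $H_S=x^TG_ix+o(|x|^2)$ with
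symmetric $G_i$. By (\ref{neg}), $\int_{S<s}H_S\,dx\le-cs^{n/2+1}$. Letting $s\to0$
and $s\to\infty$, we find that $t_i=\frac1n\tr(P_i^{-1}G_i)<0$. The matrix
$K_i=\frac12(t_iI-P_i^{-1}G_i)$ has zero trace, and
$$
H_S+K_ix\cdot\nabla S=t_iS+o(|x|^2)\qquad\mbox{as }|x|\to i.
$$
Take $\chi\in C_c^\infty(\R^n)$ equal to $1$ near the origin and put
$$
v_1=K_\infty x+\frac1n\rot\left(\chi(K_0-K_\infty)x,\,x\right),\qquad
\tilde H=H_S+v_1\cdot\nabla S .
$$
Then $\tilde H\le-c|x|^2$ outside some set $\{s'\le S\le s''\}$ with $s'>0$. Let
$\bar H(s)$ be the mean of $\tilde H$ over $\Gamma=\{S=s\}$ with the weight
$1/|\nabla S|$. Since $\dv v_1=0$, inequality (\ref{neg}) gives $\bar H(s)<0$.

Choose $\chi_1\in C_c^\infty(0,\infty)$ with $0\le\chi_1\le1$ and $\chi_1=1$ on
$[s',s'']$. Put $F=\chi_1(S)(\tilde H-\bar H(S))$. Each $\Gamma$ is compact and
connected, because the flow of $Z=\nabla S/|\nabla S|^2$ maps a small ellipsoid
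onto it. Hence the equation
$$
\dv_\Gamma\left(|\nabla S|^{-1}\nabla_\Gamma\phi\right)=|\nabla S|^{-1}F
$$
has a unique solution with zero mean on each $\Gamma$. It depends smoothly on $s$.
The field $Y=\nabla_\Gamma\phi$ is smooth, has compact support in
$\R^n\setminus\{0\}$, and satisfies $Y\cdot\nabla S=0$ and $\dv Y=F$. For
$v_2=\rot(Y,Z)$, the symmetry of the Hessian of $S$ gives
$$
v_2\cdot\nabla S=\dv\left[(Y\cdot\nabla S)Z-(Z\cdot\nabla S)Y\right]=-F.
$$
Therefore, on the whole space,
$$
H_S+(v_1+v_2)\cdot\nabla S=(1-\chi_1)\tilde H+\chi_1\bar H\le-c|x|^2 .
$$

\step{Step 2. Decomposition into shears.} The field $v_3=v_1+v_2-K_\infty x$ has
compact support and zero divergence, and $v_3(0)=0$. By Fourier inversion
$$
v_3(x)=\int_{\R^n}\left[(\cos(p\cdot x)-1)\,b'(p)+\sin(p\cdot x)\,b''(p)\right]dp,
$$
where $b'$, $b''$ are real Schwartz functions orthogonal to $p$. After division by
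$|x|$, the integrand and its gradient in $p$ decay rapidly, uniformly in $x$. So
finite Riemann sums approximate $v_3$ in the norm $\sup|v(x)|/|x|$. Further,
$$
2\sin s=\vp(s)-\vp(-s),\qquad2(\cos s-1)=\vp(s)+\vp(-s),
$$
and every matrix with zero trace is a sum of matrices $bp^T$ with $p\cdot b=0$. We
obtain a finite sum
$$
\bar v(x)=\sum_j\vp_j(p_j\cdot x)\,b_j,\qquad p_j\cdot b_j=0,\quad p_j\ne0,\quad
b_j\ne0,
$$
in which each $\vp_j$ is $\vp$ or the identity, such that for some $c_0>0$
\begin{equation}\label{stat}
H_S+\bar v\cdot\nabla S\le-2c_0|x|^2 .
\end{equation}

\step{Step 3. The vibration.} Fix $j$. Since $n\ge3$, there are matrices $N_\pm$ of
determinant $1$ with $N_\pm^Te_1=p_j$ and $N_\pm b_j=\pm e_2$. For each of the two
signs we perform three motions. First we follow a path of matrices of determinant
$1$ from $I$ to $N_\pm$. Then we follow the field $\vp_j(x_1)e_2$ for the time
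$\pm\ve/2$. Then we reverse the first motion. For either sign the result is the map
$x\mapsto x+\frac\ve2\vp_j(p_j\cdot x)b_j$. The generators of the six motions
have total time integral zero.

We do this for all $j$ in turn, with a smooth parameter $\tau\in[0,1]$ and with
pauses before and after each motion. This gives a field $\tilde v(\tau,x)$ of the
form (\ref{spec}) whose coefficients have zero mean and vanish near $\tau=0,1$. Its
flow $\Psi_\tau$ fixes the origin. The maps $\Psi_\tau$ and $\Psi_\tau^{-1}$ are
Lipschitz uniformly in $\tau$ and $\ve\le1$, and
$$
\Psi_1(x)=x+\ve\bar v(x)+O(\ve^2|x|).
$$

Let $Q=\bar v\cdot\nabla S+c_0|x|^2$. We define a vibration $v$ and a function $U$,
both of period $\ve+\ve^2$. For $0\le t\le\ve$ put $v=0$ and $U=S+tQ$. For
$t=\ve+\ve^2\tau$, $0\le\tau\le1$, put
$$
v(t,x)=\ve^{-2}\tilde v(\tau,x),\qquad
U(t,\Psi_\tau(x))=(1-\tau)(S+\ve Q)(x)+\tau S(\Psi_1(x)).
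$$
The function $U$ is continuous, smooth in $x$ and piecewise smooth in $t$. Uniformly
in small $\ve$ it satisfies $c|x|^2\le U\le C|x|^2$ and $|\nabla U|\le C|x|$.

On the first interval, (\ref{stat}) gives
$\partial_tU+H_U\le(-c_0+C\ve)|x|^2$. On the second interval, at the point
$\Psi_\tau(x)$, we have $H_U\le C|x|^2$ and
$$
\partial_tU+v\cdot\nabla U=\ve^{-2}\left[S(\Psi_1(x))-S(x)-\ve Q(x)\right]
\le\left(-\frac{c_0}\ve+C\right)|x|^2 .
$$
So for small $\ve$ the inequality $\partial_tU+v\cdot\nabla U+H_U\le-c|x|^2$ holds
on both intervals. Take $u=-\frac12B_1^T\nabla U$. Completing the square in $w$, we
get
$$
\frac{dU}{dt}+|z|^2+|u|^2-\gamma^2|w|^2\le-c|x|^2
$$
along solutions of (\ref{sys}). Integration gives (\ref{att}).

This proves Theorem 2.

\medskip
It remains to construct $S$. The link with the Schr\"odinger operator is the identity
\begin{equation}\label{lap}
\int e^{-\theta s}\,\Phi_S(ds)=\frac1\theta\,\E_\theta\left(e^{-\theta S/2}\right).
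\end{equation}
It follows from (\ref{flux}) for all functions used below, since they grow
quadratically and have gradients of at most linear growth. There are two
difficulties. The inequality $E(\theta)<0$ controls only one weighted mean of the
flux, and the function $S$ that it provides depends on $\theta$. Also, this function
may have many critical points.

\begin{teor}
Let $n\ge3$, $W\ge0$ and $\det W=0$. If conditions (\ref{crit}) hold, then there is
a regular function $S$ satisfying (\ref{neg}).
\end{teor}

{\it Proof.} After an orthogonal change of coordinates we have
$x=(y,\xi)\in\R^{n-1}\times\R$ and $W=\operatorname{diag}(W',0)$. Then $g_S$ does
not contain $\partial_\xi S$. We can therefore use different functions in different
thin layers transversal to the $\xi$-axis, and their fluxes will be averaged.
Steps 1--3 produce a family of functions with negative mean flux. Step 4 corrects
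the family near $\xi=0$, near the $\xi$-axis and at infinity. Step 5 assembles the
layers.

\step{Step 1. A basic function.} Let $L_i'$ consist of the first $n-1$ columns of
$L_i$, $i=0,\infty$. For $\eta>0$ put $Q_i=L_i'^TL_i'+\eta I$, and let $P_i>0$ solve
$P_i(W'+\eta I)P_i=Q_i$. As $\eta\to0$,
$$
\tr\left((W'+\eta I)P_i\right)=\tr(P_i^{-1}Q_i)
=\tr\left(Q_i^{1/2}(W'+\eta I)Q_i^{1/2}\right)^{1/2}\to\tr\,(L_iWL_i^T)^{1/2}.
$$
Fix a small $\eta$. There is $N\ge|L_\infty e_n|^2$ such that
$|h|^2\le y^TQ_0y+N\xi^2$ near the origin. Since $\lambda_i<0$, we can choose
$\kappa$ so large that
\begin{equation}\label{ends}
\tr A_i+\frac12\tr(W'P_i)+\frac12\tr(P_i^{-1}Q_i)+\frac N{2\kappa}<0,\qquad i=0,\infty.
\end{equation}
Let $p(y)$ be a convex combination of $y^TP_0y$ and $y^TP_\infty y$ that equals the
first form near zero and the second for large $|y|$. If its coefficients are smooth
and vary slowly enough with $\log|y|$, then $y\cdot\nabla p\ge c|y|^2$. Put
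$$
S_*=p(y)+\kappa\xi^2,\qquad S_\infty=y^TP_\infty y+\kappa\xi^2 .
$$
We need two facts.

(a) {\it There are $s_0,c>0$ such that $\Phi_S(s)\le-c\vol\{S<s\}$ for $0<s\le s_0$
and all $S=S_*+b(\xi)$, where $b$ is smooth, $b(0)=0$ and $\xi b'(\xi)\ge0$.}

Indeed, if $s_0$ is small, then $g_S\le X\cdot\nabla S$ on $\{S\le s_0\}$, where
$$
X=\left(\frac12W'P_0y+\frac12P_0^{-1}Q_0y,\ \frac{N\xi}{2\kappa}\right).
$$
Hence $\Phi_S(s)\le\int_{S<s}(a+\dv X)\,dx$, and (\ref{ends}) applies.

(b) {\it If $S-S_\infty$ ranges over a set of smooth functions that are uniformly
bounded together with their gradients, then $\Phi_S(s)\le-cs^{n/2}$ for all large
$s$, uniformly in $S$.}

Indeed, for large $s$ the ray in a direction $\omega$ meets $\{S=s\}$ at one point
$x$. At this point $|x|^2\sim s/S_\infty(\omega)$ and $x\cdot\nabla S\sim2s$. In
polar coordinates
\begin{equation}\label{polar}
\frac d{ds}\int_{S<s}g_S\,dx=\int_{|\omega|=1}\frac{|x|^ng_S}{x\cdot\nabla S}\,d\omega .
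\end{equation}
By (\ref{asym}), $s^{-n/2}\Phi_S(s)$ therefore tends uniformly to its value for
$S=S_\infty$, $a=\tr A_\infty$, $h=L_\infty x$. This value is
$$
\vol\{S_\infty<1\}\left(\tr A_\infty+\frac12\tr(W'P_\infty)
+\frac12\tr(P_\infty^{-1}L_\infty'^TL_\infty')+\frac{|L_\infty e_n|^2}{2\kappa}\right),
$$
which is negative by (\ref{ends}).

Write $\Phi_0=\Phi_{S_*}$. By (\ref{polar}), this is a continuous function which
vanishes for $s\le0$ and satisfies $|\Phi_0|\le Cs^{n/2}$ for $s>0$. By (a) and (b),
it is at most $-cs^{n/2}$ for small and for large $s>0$. So we can fix a large
$\theta_+$ and a small $\theta_-\in(0,\theta_+)$ such that
\begin{equation}\label{tails}
\int_0^se^{-\theta_+t}\Phi_0(t)\,dt<0\quad(0<s\le\infty),\qquad
\int_s^\infty e^{-\theta_-t}\Phi_0(t)\,dt<0\quad(0\le s<\infty).
\end{equation}

\step{Step 2. Finitely many perturbations.} We use two kinds of smooth cutoff
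functions with values in $[0,1]$. The function $\beta_r(\xi)$ is even, nondecreasing
in $|\xi|$, equal to $0$ for $|\xi|\le r$ and to $1$ for $|\xi|\ge2r$. The function
$\zeta_\ve(y)$ is radial, nondecreasing in $|y|$, equal to $0$ near $y=0$ and to $1$
for $|y|\ge\ve$. Since $n-1\ge2$, it can be chosen so that
\begin{equation}\label{cap}
\int|\nabla\zeta_\ve|^2dy\to0\qquad\mbox{as }\ve\to0.
\end{equation}
For example, a fixed smooth step function of $\log|y|/\log\ve$ has this property.

Let $\theta\in[\theta_-,\theta_+]$, and take $\psi\in C_c^\infty$ with
$\E_\theta(\psi)<0$. The form $\E_\theta$ contains no derivatives in $\xi$, so
(\ref{cap}) gives $\E_\theta(\beta_\ve\zeta_\ve\psi)\to\E_\theta(\psi)$. We may thus
assume that $\supp\psi\subset\{y\ne0,\ \xi\ne0\}$. For $\eta'>0$ put
$\psi_1=(\psi^2+\eta'e^{-\theta S_*})^{1/2}$. Since $W\ge0$, the Cauchy--Schwarz
inequality gives
$$
\E_\theta(\psi_1)\le\E_\theta(\psi)+\eta'\E_\theta\left(e^{-\theta S_*/2}\right),
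$$
which is negative for small $\eta'$. Also $\psi_1^2=\eta'e^{-\theta(S_*+F)}$, where
$F$ is smooth and $\supp F=\supp\psi$. By (\ref{lap}), the Laplace transform of
$\Phi_{S_*+F}$ is negative at $\theta$, and hence near $\theta$.

By (\ref{tails}), $F=0$ serves for $\theta=\theta_\pm$. Compactness now gives smooth
functions $F_0=0,F_1,\ldots,F_J$ with compact supports in $\{y\ne0,\ \xi\ne0\}$, and
a smooth partition of unity $\alpha_0,\ldots,\alpha_J$ on $[\theta_-,\theta_+]$ with
$\alpha_0=1$ near both ends, such that
\begin{equation}\label{part}
\sum_j\alpha_j(\theta)\int e^{-\theta t}\,\Phi_j(dt)\le-c,\qquad
\theta_-\le\theta\le\theta_+ ,
\end{equation}
where $\Phi_j=\Phi_{S_*+F_j}$. Fix $s_1>0$ such that all $\Phi_j$ vanish on
$(-\infty,-s_1]$ and $\Phi_j=\Phi_0\le-cs^{n/2}$ on $[s_1,\infty)$.

\step{Step 3. A family with negative mean flux.} Let
$\vartheta:\R\to[\theta_-,\theta_+]$ be smooth, equal to $\theta_+$ on $(-\infty,1]$
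and to $\theta_-$ on $[2,\infty)$. For $M>2s_1$ put
$$
m(\sigma)=\exp\int_0^\sigma\vartheta(t/M)\,dt,\qquad
\nu_j(\sigma)=\alpha_j(\vartheta(\sigma/M))\,m(\sigma)\quad(0\le\sigma\le3M),
$$
and let $\nu_j=0$ outside $[0,3M]$. For $j\ge1$ the function $\nu_j$ is smooth and
supported in $[M,2M]$. Hence $\Lambda=\sum_j\nu_j*\Phi_j$ is a continuous function.
We claim that for large $M$
\begin{equation}\label{Lam}
\Lambda(s)\le-cs^{n/2}\qquad\mbox{for }s\ge s_0,
\end{equation}
with $c$ depending on $M$.

For $0<s\le M/2$ only $j=0$ contributes, and by (\ref{tails})
$$
\Lambda(s)=e^{\theta_+s}\int_0^se^{-\theta_+t}\Phi_0(t)\,dt<0 .
$$
For $s\ge3M+s_1$ we have $\Lambda(s)\le-c(s-3M)^{n/2}$ by the choice of $s_1$. In
the remaining range we write
$$
\frac{\Lambda(s)}{m(s)}=\sum_j\int_{s-3M}^s
\alpha_j\left(\vartheta\left(\frac{s-t}M\right)\right)\frac{m(s-t)}{m(s)}\,\Phi_j(dt).
$$
The ratio $m(s-t)/m(s)$ equals $\exp(-t\vartheta(s/M)+O(t^2/M))$. For $t\ge-s_1$ it
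is at most $Ce^{-\theta_-t}$, which is integrable against $|\Phi_j|$. Let
$M\to\infty$. If $M/2\le s\le3M$, the lower limit of integration can be dropped,
because $\Phi_0=0$ for $t<0$ and $\alpha_j(\theta_-)=0$ for $j\ge1$. So
$\Lambda(s)/m(s)$ differs by $o(1)$ from the left side of (\ref{part}) with
$\theta=\vartheta(s/M)$. If $3M\le s\le3M+s_1$, it differs by $o(1)$ from
$\int_{s-3M}^\infty e^{-\theta_-t}\Phi_0\,dt$, which is at most $-c$ by
(\ref{tails}). Both estimates are uniform in $s$, and (\ref{Lam}) follows.

We now join the functions $S_*+F_j+\sigma$ into one loop. Take a smooth
$\ell:\R\to[0,1]$, equal to $1$ on $[1,2]$ and supported in $[1/2,5/2]$. Fix $M$ so
large that (\ref{Lam}) holds and, for all $j$,
$$
M>\max|\ell'|\max|F_j|,\qquad M/2>s_0+1+\max|F_j| .
$$
Let $\sigma(\tau)$ be a smooth function on a circle that rises from $0$ to $3M$ and
falls back $J+1$ times. We require that $\sigma'\ne0$ except at the turning points,
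and that all derivatives vanish at those points. On the $j$th ascent,
$j=0,\ldots,J$, put
$$
F(x,\tau)=\ell(\sigma(\tau)/M)F_j(x),\qquad\pi(\tau)=\nu_j(\sigma(\tau))\sigma'(\tau).
$$
On the descents put $F=0$ and $\pi=0$. Both functions are smooth. Define
$$
\Sigma_0(x,\tau)=S_*(x)+\sigma(\tau)+F(x,\tau).
$$
Then $\int\Phi_{\Sigma_0(\cdot,\tau)}\,\pi(\tau)\,d\tau=\Lambda$. Let ${\cal T}$ be
the part of the ascents where $M/2\le\sigma\le5M/2$. We have $F=0$ for
$\tau\notin{\cal T}$, and
\begin{equation}\label{mono}
\partial_\tau\Sigma_0>0,\qquad\min(\sigma,\sigma+F)>s_0+1\qquad\mbox{for }\tau\in{\cal T}.
\end{equation}

The unweighted integral $\int\Phi_{\Sigma_0(\cdot,\tau)}\,d\tau$ is a continuous
function of $s$. To see this, use a partition of unity in $\tau$. Near ${\cal T}$ the
proper function $\Sigma_0$ of $(x,\tau)$ has no critical points, so this part of the
integral is smooth in $s$. Off ${\cal T}$ the integrand is $\Phi_0(s-\sigma(\tau))$.
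For large $s$ the last formula holds for every $\tau$, so the integral is
$O(s^{n/2})$. Hence (\ref{Lam}) is preserved if we add a small positive constant to
$\pi$. We take the normalized primitive of this positive weight as the new parameter
$\tau\in\R/\mathbf{Z}$. With the notation
$\bar\Phi_\Sigma=\int_0^1\Phi_{\Sigma(\cdot,\tau)}\,d\tau$, we have obtained
\begin{equation}\label{mean0}
\bar\Phi_{\Sigma_0}(s)\le-cs^{n/2}\qquad\mbox{for }s\ge s_0 .
\end{equation}

\step{Step 4. Three corrections.} Denote by $\Phi_S^\Omega$ the expression
(\ref{flux}) with both integrals restricted to a set $\Omega$. If two smooth
functions agree outside $\Omega$, the difference of their fluxes equals the
difference of these restricted fluxes. We choose $r$, $\ve$, $R$ below in this
order, always so that the cutoffs equal $1$ near the supports of all $F_j$.

First put $\Sigma_1=S_*+\sigma\beta_r(\xi)+F$. It differs from $\Sigma_0$ only in
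the slab $\Omega=\{|\xi|<2r\}$. There both functions have the form $S_*+b(\xi)$ with
$b\ge0$, so $g_S\le C|x|^2\le Cs$ on the level $s$. We apply (\ref{polar}) in each
hyperplane $\xi=\mathrm{const}$. Its integrand is then at most $C|y|^{n-3}g_S$.
Therefore $|\Phi^\Omega(s)|\le Crs^{(n-1)/2}$ for both functions, with $C$
independent of $r$ and $\tau$. Fix $r$ so small that (\ref{mean0}) holds for
$\Sigma_1$. By (\ref{mono}), the functions $\Sigma_1$ and $S_*+\sigma\beta_r$ agree
wherever either is less than $s_0+1$. So for $0<s\le s_0$ fact (a) gives
$$
\Phi_{\Sigma_1(\cdot,\tau)}(s)\le-c\vol\{S_*<\min(s,\kappa r^2)\}.
$$
Thus
\begin{equation}\label{mean1}
\bar\Phi_{\Sigma_1}(s)\le-cs^{n/2}\qquad\mbox{for all }s>0 .
\end{equation}

Next put $\Sigma_2=S_*+\sigma\beta_r(\xi)\zeta_\ve(y)+F$. It differs from $\Sigma_1$
only in the tube $\Omega=\{|y|<\ve,\ |\xi|>r\}$. There both functions exceed
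$\kappa r^2$ and increase with $|\xi|$ at a rate of at least $2\kappa r$. Also
$g_S\le C(s+|\nabla\zeta_\ve|^2)$ on the level $s$. The restricted fluxes vanish for
$s<\kappa r^2$. For $s\ge\kappa r^2$, integration first in $\xi$ gives
$$
|\Phi^\Omega(s)|\le C\int_{|y|<\ve}\left(\sqrt s+s+|\nabla\zeta_\ve|^2\right)dy,
$$
with $C$ independent of $\ve$ and $\tau$. By (\ref{cap}) we can fix $\ve$ so that
(\ref{mean1}) holds for $\Sigma_2$.

Finally, take a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to
$0$ on $[2,\infty)$, and put
$$
\Sigma=S_\infty+\chi(|x|^2/R^2)\,(\Sigma_2-S_\infty).
$$
The function $\Sigma_2-S_\infty$ and its gradient are bounded. The same is true of
$\Sigma-S_\infty$, uniformly in $R\ge1$ and $\tau$. By (b), inequality (\ref{mean1})
holds for $\Sigma$ when $s\ge s_2$, where $s_2$ does not depend on $R$. For large
$R$ the fluxes of $\Sigma$ and $\Sigma_2$ agree for $s<s_2+1$. So (\ref{mean1})
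holds for $\Sigma$ and all $s>0$.

Near the support of $F$ we have $\Sigma=\Sigma_0$, so $\partial_\tau\Sigma>0$ on this
support by (\ref{mono}). Off this support $y\cdot\nabla_y\Sigma_2\ge c|y|^2$, and hence
$$
y\cdot\nabla_y\Sigma\ge(c-CR^{-2})|y|^2 .
$$
We fix $R$ so large that, in addition, the last coefficient is positive. Then
\begin{equation}\label{nondeg}
(\nabla_y\Sigma,\,\partial_\tau\Sigma)\ne0\qquad\mbox{whenever }y\ne0 .
\end{equation}
Moreover, $\Sigma\ge\min(S_*,S_\infty)$. The function $\Sigma$ equals $S_*$ near the
origin, $S_\infty$ outside a ball and $\kappa\xi^2$ on the axis $y=0$. It depends on
$\tau$ only for $x$ in a compact set ${\cal K}\subset\{y\ne0\}$.

\step{Step 5. The layers.} Put $S_\delta(x)=\Sigma(x,\xi/\delta)$. Choose
$\chi_0\in C_c^\infty(\{y\ne0\})$ equal to $1$ near ${\cal K}$. By (\ref{nondeg}),
for small $\delta$ and $x\in\supp\chi_0$,
$$
N_\delta=|\nabla_y\Sigma|^2+\partial_\tau\Sigma\,
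(\partial_\tau\Sigma+\delta\,\partial_\xi\Sigma)\ge c .
$$
On this set the field
$X_\delta=N_\delta^{-1}(\nabla_y\Sigma,\ \delta\,\partial_\tau\Sigma)$, evaluated at
$\tau=\xi/\delta$, satisfies $X_\delta\cdot\nabla S_\delta=1$. Outside ${\cal K}$,
there are no critical points with $y\ne0$ by (\ref{nondeg}). On the axis
$S_\delta=\kappa\xi^2$. Therefore $S_\delta$ is regular.

Let $b(x,\tau)$ be smooth, periodic in $\tau$ and zero for $x\notin\supp\chi_0$. Put
$$
I_\delta(s)=\int_{S_\delta<s}b(x,\xi/\delta)\,dx,\qquad
I(s)=\int_0^1\int_{\Sigma(\cdot,\tau)<s}b(x,\tau)\,dx\,d\tau .
$$
The integral of $I_\delta$ against a test function is the integral of a smooth
compactly supported function of $(x,\xi/\delta)$, periodic in its second argument.
Hence $I_\delta\to I$ in the sense of distributions as $\delta\to0$. By the
divergence theorem,
$$
I_\delta'(s)=\int_{S_\delta<s}\dv(bX_\delta)\,dx .
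$$
The last component of $X_\delta$ contains the factor $\delta$. So
$\dv(bX_\delta)=b_\delta(x,\xi/\delta)$, where $b_\delta(x,\tau)$ and all its
derivatives are bounded uniformly in $\delta$. Repeating this computation, we see that
$I_\delta''$ is uniformly bounded too. By the Arzel\`a--Ascoli theorem,
$I_\delta\to I$ in $C^1$ on bounded intervals.

We apply this to $b=\chi_0a$ and to $b=\chi_0g_{\Sigma(\cdot,\tau)}$. The second
choice is legitimate because $g_S$ contains no derivative in $\xi$, so that
$g_{S_\delta}$ is the value of $g_{\Sigma(\cdot,\tau)}$ at $\tau=\xi/\delta$. The
terms with the factor $1-\chi_0$ are the same in $\Phi_{S_\delta}$ and in
$\bar\Phi_\Sigma$. It follows that $\Phi_{S_\delta}-\bar\Phi_\Sigma$ tends to zero
uniformly on bounded intervals. This difference vanishes for $s$ below the minimum
and above the maximum of $\Sigma$ on $\supp\chi_0\times\R/\mathbf{Z}$, and that
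minimum is positive. Since (\ref{mean1}) holds for $\Sigma$, the function $S_\delta$
satisfies (\ref{neg}) for small $\delta$.

This proves Theorem 3.

\medskip
We can now give the main result. We denote by $\|\cdot\|_1$ the sum of the singular
values of a matrix, and by $\gamma^*$ the infimum of the attainable levels.

\begin{teor}
Let $f$, $h$ be smooth, globally Lipschitz, zero at the origin and satisfy
(\ref{asym}). Let $n\ge3$ and $\rank B_2<n$. Then the following are equivalent:
\begin{enumerate}
\item the level $\gamma$ is attainable;
\item the level $\gamma$ is attainable by a vibration of the form (\ref{spec});
\item either $W$ has a negative eigenvalue, or $W\ge0$ and (\ref{crit}) holds.
\end{enumerate}
If also $B_1=0$, then an attainable level exists if and only if $\tr A_0<0$ and
$\tr A_\infty<0$. In that case
\begin{equation}\label{formula}
\gamma^*=\max\left\{\gamma_0,\ \gamma_\infty,\ \sup_{\alpha>0}\gamma(\alpha)\right\},
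\end{equation}
where
$$
\gamma_i=\frac{\|L_iB_2\|_1}{-\tr A_i},\qquad
\gamma(\alpha)=\inf_\psi
\frac{\int\left(\alpha|B_2^T\nabla\psi|^2+\alpha^{-1}|h|^2\psi^2\right)dx}
{-\int\psi^2\dv f\,dx},
$$
and $\psi$ ranges over the functions in $C_c^\infty(\R^n)$ for which the denominator
is positive.
\end{teor}

{\it Proof.} Statement 2 implies 1, and 1 implies 3 by Theorem 1. Assume 3. If
$W\ge0$, then $W\le\gamma^{-2}B_2B_2^T$ gives $\det W=0$, and 2 follows from
Theorems 3 and 2.

Suppose instead that $e^TWe<0$ for some vector $e$. Take $S=x^TPx$ with
$P=I+Nee^T$, $N>0$, and let $|h|^2\le C|x|^2$. Then $g_S\le X\cdot\nabla S$ for
$X=\frac12(WP+CP^{-1})x$. Hence
$$
\Phi_S(s)\le\left(\sup a+\frac12\tr(WP)+\frac{Cn}2\right)\vol\{S<s\}.
$$
The bracket is negative for large $N$, and Theorem 2 applies again.

Now let $B_1=0$. The inequality $\lambda_i<0$ means that $\tr A_i<0$ and
$\gamma>\gamma_i$. For $\theta=1/(\gamma\alpha)$, the inequality $E(\theta)<0$ means
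that $\gamma>\gamma(\alpha)$. It remains to check that $\gamma(\alpha)$ is bounded
when both traces are negative. Use the test functions $r^{-n/2}\psi(x/r)$ with a
fixed $\psi\ne0$. The numerator is at most $C(\alpha/r^2+r^2/\alpha)$. By
(\ref{asym}), there are $0<r_0<r_1$ such that the denominator is at least $c$ for
$r\notin(r_0,r_1)$. We take $r=\sqrt\alpha$ if $\sqrt\alpha\notin(r_0,r_1)$, and
$r=r_0$ otherwise.

This proves Theorem 4.

\medskip
We note two consequences. First, take $B_1=0$, $B_2=0$ and $h=0$. Under our
assumptions on $f$, and for $n\ge3$, the system $\dot x=f(x)$ can be made globally
exponentially stable by a vibration if and only if $\tr A_0<0$ and $\tr A_\infty<0$.
This is a global nonlinear form of Meerkov's criterion.

Second, let $n$ and $B_2$ be arbitrary. Append to (\ref{sys}) an undamped oscillator
$\dot x_{n+1}=x_{n+2}$, $\dot x_{n+2}=-x_{n+1}$, which is not driven by $u$ or $w$,
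does not enter $z$, and is coupled to the system only through the vibration. The
extended system satisfies all assumptions of Theorem 4. Its numbers $\lambda_i$ are
unchanged. So is $E(\theta)$, as one sees from Fubini's theorem and from test
functions of product form. Thus, for all $n$ and $B_2$, statement 3 for the original
system is necessary and sufficient for $\gamma$ to be attainable with one auxiliary
oscillator. Without the oscillator, we do not claim that (\ref{crit}) is sufficient
when $n\le2$ or $W$ is positive definite.

\medskip
{\bf Example 1.} Consider two coupled inverted pendulums with damping $d>0$ and no
feedback:
$$
\ddot q_1=\sin q_1-d\dot q_1+(q_2-q_1)+w,\qquad
\ddot q_2=\sin q_2-d\dot q_2+(q_1-q_2).
$$
Here $n=4$ and $\dv f=-2d$. Without vibrations the origin is unstable.

If $z=(q_1,q_2)$, then test functions concentrated near $q=0$ and spread out in
$\dot q_1$ show that $\gamma(\alpha)=0$. If $z=h(\dot q_1)$, then
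$\gamma(\alpha)=\epsilon(\alpha)/(2d)$, where $\epsilon(\alpha)$ is the bottom of
the spectrum of the operator
$$
-\alpha\frac{\partial^2}{\partial s^2}+\frac{h(s)^2}\alpha
$$
on the line. For $h(s)=s$ this is the harmonic oscillator, and $\epsilon(\alpha)=1$.
For $h(s)=\tanh^2s$ the potential is nonnegative and has a positive limit at
infinity, so $\epsilon(\alpha)>0$. Formula (\ref{formula}) gives the following values.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
$z$&$\gamma_0=\gamma_\infty$&$\gamma^*$\\
\hline
$(q_1,q_2)$&$0$&$0$\\
$\dot q_1$&$1/(2d)$&$1/(2d)$\\
$\tanh^2\dot q_1$&$0$&$\sup_\alpha\epsilon(\alpha)/(2d)>0$\\
\hline
\end{tabular}
\end{center}

The last row shows that the spectral condition in (\ref{crit}) does not follow from
the two trace inequalities.

\medskip
{\bf Example 2.} Let $n=3$, $f(x)=-x$, $B_1=0$, $B_2=e_1$ and
$$
h(x)=\tanh^2x_1\,\tanh(x_3-1).
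$$
Then $L_0=L_\infty=0$. Test functions concentrated near $x_3=1$ and spread out in
$x_1$ give $\gamma(\alpha)=0$. Hence $\gamma^*=0$.

Suppose now that $\gamma$ is attained by a linear vibration $K(t)x$. The state
equation is then invariant under $(x,w)\mapsto(-x,-w)$. So (\ref{att}) also holds
for the output $2^{-1/2}(h(x),h(-x))$, whose squared norm is at least
$c\tanh^4x_1$. Theorem 1, applied to this output, bounds $\gamma$ from below by a
positive constant independent of $K(t)$. The nonlinear term in (\ref{spec})
therefore cannot be omitted from Theorem 4.

\begin{thebibliography}{99}

\bibitem{M1} S. M. Meerkov, ``Vibrational control theory,'' J. Franklin Inst.
{\bf 303}, 117--128 (1977).

\bibitem{M2} S. M. Meerkov, ``Principle of vibrational control: theory and
applications,'' IEEE Trans. Aut. Contr. {\bf 25}, 755--762 (1980).

\bibitem{BBM} R. Bellman, J. Bentsman and S. M. Meerkov, ``Vibrational control of
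nonlinear systems: Vibrational stabilizability,'' IEEE Trans. Aut. Contr. {\bf 31},
710--716 (1986).

\bibitem{MCB} S. Mart\'{\i}nez, J. Cort\'es and F. Bullo, ``Analysis and design of
oscillatory control systems,'' IEEE Trans. Aut. Contr. {\bf 48}, 1164--1177 (2003).

\bibitem{SS} L. A. Safonov and V. V. Strygin, ``Vibrational control in $H_\infty$
problems,'' arXiv:math/0201053 (2002).

\bibitem{NT} D. Ne\v{s}i\'c and A. R. Teel, ``Input-to-state stability for nonlinear
time-varying systems via averaging,'' Math. Control Signals Systems {\bf 14},
257--280 (2001).

\bibitem{CTM} X. Cheng, Y. Tan and I. Mareels, ``On robustness analysis of linear
vibrational control systems,'' Automatica {\bf 87}, 202--209 (2018).

\bibitem{ZF} J. Zhang and E. Fridman, ``$L_2$-gain analysis via time-delay approach
to periodic averaging with stochastic extension,'' Automatica {\bf 137} (2022).

\bibitem{Nob} A. M. Nobili, Y. Qin, C. A. Avizzano, D. S. Bassett and
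F. Pasqualetti, ``Vibrational stabilization of complex network systems,''
arXiv:2308.05823 (2023).

\bibitem{vdS} A. J. van der Schaft, ``$L_2$-gain analysis of nonlinear systems and
nonlinear state feedback $H_\infty$ control,'' IEEE Trans. Aut. Contr. {\bf 37},
770--784 (1992).

\bibitem{Wil} J. C. Willems, ``Dissipative dynamical systems. Part I: General
theory,'' Arch. Rational Mech. Anal. {\bf 45}, 321--351 (1972).

\bibitem{CDI} H. Crauel, T. Damm and A. Ilchmann, ``Stabilization of linear systems
by rotation,'' J. Differential Equations {\bf 234}, 412--438 (2007).

\bibitem{INRZ} G. Iyer, A. Novikov, L. Ryzhik and A. Zlato\v{s}, ``Exit times of
diffusions with incompressible drift,'' arXiv:0911.2294 (2009).

\bibitem{And} E. Anders\'en, ``Volume-preserving automorphisms of ${\bf C}^n$,''
Complex Variables Theory Appl. {\bf 14}, 223--235 (1990).

\bibitem{Tur} S. Turgut, ``Catalytic transformations for bipartite pure states,''
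J. Phys. A {\bf 40}, 12185--12212 (2007).

\bibitem{MPST} X. Mu, L. Pomatto, P. Strack and O. Tamuz, ``Monotone additive
statistics,'' arXiv:2102.00618 (2021).

\bibitem{Lei} M. P. Leighton, J. M. Betancourt, T. Emonet, B. B. Machta and
M. C. Abbott, ``Passive entropy rate bounds the information required for feedback
control,'' arXiv:2607.16639 (2026).

\end{thebibliography}

\end{document}
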